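# The Minimax Risk of Switchback Experiments with Arbitrary Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo et al. (2022) introduced a nonlinear decision process with day-specific random effects for switchback experiments, and left inference in it open. We determine the minimax risks of the average treatment effect (ATE), the direct effect (DE) and the indirect effect (IE), up to constants, for every switching schedule. The regression functions need only be measurable and may change arbitrarily between intervals. Apart from overlap, mixing and moment conditions, we assume only that the $d$-dimensional state noise has an unknown $\beta$-Hölder density. With $n$ days and $s$ switches per day, the minimax mean squared error of the ATE is of order

$$\frac Dn+\frac{s}{n^2}\,(\Delta^2n^2s)^{d/(2\beta+d)}.$$

Here $D$ measures the outcome noise that the schedule fails to cancel, and $\Delta$ is the error of an optional black-box fit. We obtain valid tests whenever the first term dominates, even with no fit and far more intervals than days. We also find the critical switching span, below which faster switching increases the minimax risk.

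## 1. Introduction

Ride-sharing platforms compare two policies by alternating them over the $m$ intervals of a day, for $n$ days. Luo et al. (2022) describe such data by a temporal varying coefficient decision process (TVCDP). A market state carries the effect of past actions, and a day-specific random effect perturbs the outcomes. For the linear version they construct tests and recommend switching as often as possible. For the neural network version (NN-TVCDP) they prove an error bound that is linear in the errors of three fitted functions, with factors as large as $m^2$. They leave inference for this model open.

There are three obstacles. Firstly, each interval has its own unknown functions, observed on only $n$ days. Noise averages out across intervals but bias need not, so the bias per interval must be far below $n^{-1/2}$. Secondly, a switchback never runs the action sequences that define the ATE, so importance sampling on the actions is unavailable. Thirdly, a bias correction must preserve the cancellation of random effects that motivates the design.

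Our starting point is that additive noise makes the transition density smooth in the *next* state, however roughly it depends on the current one. This leads to three contributions.

Firstly, we find the minimax risks of ATE, DE and IE jointly in the number of days, the horizon, the schedule and the quality of the fit (Theorem 1). The bounds match without logarithmic factors, and the horizon may be exponential in a power of $n$.

Secondly, we give asymptotically normal estimators and valid tests under a rate condition that cannot be improved in order (Theorem 2). For the usual switchback with smooth random effects, the condition is

$$\Delta^2m=o(n^{2\beta/d-1}).\tag{1}$$

With smooth enough noise, $m$ may be any fixed power of $n$, and the dynamics need not be learned at all.

Thirdly, we determine the cost of switching (Corollary 1). For two state variables, Lipschitz noise and no fit, the minimax mean squared error of $\mathrm{ATE}/m$ has the following orders.

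| Design | Minimax risk |
|---|---|
| Alternating days | $n^{-1}$ |
| A switch at every interval | $n^{-1}m^{-1/2}$ |
| Spans between $m^{1/3}$ and $m^{1/2}$ | $(nm)^{-1}$ |

### 1.1. Related works

Double reinforcement learning (Kallus and Uehara, 2020) controls bias by a product of two nuisance errors. With density ratios estimated at the optimal rate $n^{-\beta/(2\beta+d)}$, that argument requires $\Delta^2m=o(n^{-d/(2\beta+d)})$ in place of (1). Shi et al. (2021) use higher-order debiasing in stationary problems. Wang, Qi and Wong (2024) obtain root-$n$ bounds for fitted Q-evaluation. They need no mixing, but require Q-functions of smoothness above $d/2$ and horizons below $\sqrt n$.

Forward recursions for density ratios appear in Hallak and Mannor (2017), Huang, Chen and Jiang (2023), and van der Laan and Kallus (2026). Huang et al. already exploit structure in the next state, for low-rank models. To our knowledge, matching bounds in both sample size and horizon were not known for nonparametric time-varying dynamics beyond the parametric regime.

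The closest technical work is the theory of higher-order influence functions (Robins et al., 2009, 2017). For fixed $m$ and no fit, our exponent is theirs with one smoothness index set to zero. We adapt their random-sign lower bound and their truncation of products of projection kernels. The telescoping over resolutions comes from multilevel Monte Carlo (Heinrich, 1998). Treating the fit as a black box follows Balakrishnan, Kennedy and Wasserman (2023), and Bonvini et al. (2024) combine that view with smoothness. The new difficulty here is a chain of density ratios of diverging length, estimated from the same few dependent trajectories.

Bojinov, Simchi-Levi and Zhao (2023) and Hu and Wager (2022) study randomized switchbacks without using the state. Wen et al. (2025) compare the schedules studied here through the first-order variance of several estimators. The cost of switching that we identify is of higher order and applies to all estimators.

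### 1.2. Paper outline

Section 2 presents the model and the procedure, Section 3 the theory, and Section 4 its limitations. All proofs are in the appendices.

## 2. Policy evaluation for nonlinear temporal dependent experiments

### 2.1. Model and potential outcome framework

Let $n$ be even and $m\ge2$. A *schedule* is a vector $z\in\{0,1\}^m$. Odd days follow $z$ and even days follow $1-z$. Let $s$ be the number of $\tau$ with $z_\tau\ne z_{\tau-1}$. The switchback of span TI switches every TI intervals, and the alternating-day design has $s=0$.

Days are independent and have a common initial state density on $[0,1]^d$. Within a day the states form a Markov chain, and

$$Y_\tau=g_{A_\tau}(\tau,S_\tau)+e_\tau,\qquad S_{\tau+1}\mid S_\tau\sim k_\tau^{A_\tau}(\cdot\mid S_\tau).\tag{2}$$

The same equations generate the potential outcomes. NN-TVCDP is the case $S_{\tau+1}=G_{A_\tau}(\tau,S_\tau)+\varepsilon_{\tau S}$. Addition can be taken modulo one, or states in $\mathbb R^d$ can be mapped to the cube as in Section 3.

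Let $p_\tau^a$ be the density of $S_\tau$ when action $a$ is used at all earlier intervals, and put

$$\theta_{ab}=\sum_{\tau=1}^m\int g_b(\tau,x)\,p^a_\tau(x)\,dx .$$

The estimands of Luo et al. are

$$\mathrm{ATE}=\theta_{11}-\theta_{00},\qquad \mathrm{DE}=\theta_{01}-\theta_{00},\qquad \mathrm{IE}=\theta_{11}-\theta_{01}.$$

### 2.2. Scores and density ratios

Fix $(a,b)$, and let $c$ range over the set $\{a,b\}$. Group the days into $n/2$ i.i.d. pairs of one odd and one even day. Within a pair, define the following.

- $X^c_\tau$ and $Y^c_\tau$ are the state and outcome on the day that receives $c$ at $\tau$. The density of $X_\tau^c$ is $\mu^c_\tau$.
- $X'_\tau$ is the state at $\tau$ on the day that received $a$ at $\tau-1$. Its density is $\mu'_\tau$.

Write $P_\tau f(x)=\int f(y)k^a_\tau(y\mid x)dy$. The value functions are $V_\tau=g_b(\tau,\cdot)+P_\tau V_{\tau+1}$, with $V_{m+1}=0$.

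A *fit* is a guess $(\tilde g_\tau,\tilde V_\tau)_\tau$ of $(g_b(\tau,\cdot),V_\tau)_\tau$, with $\tilde V_{m+1}=0$. It may be zero, or it may come from networks trained on other days. We treat it as fixed. Set

$$R^c_\tau=\mathbb I(c=b)\{Y^c_\tau-\tilde g_\tau(X^c_\tau)\}+\mathbb I(c=a)\{\tilde g_\tau(X^c_\tau)+\tilde V_{\tau+1}(X'_{\tau+1})-\tilde V_\tau(X^c_\tau)\}.$$

For a family of functions $u=(u^c_\tau)$, define the doubly robust score

$$\phi(u)=\tfrac12\{\tilde V_1(X^0_1)+\tilde V_1(X^1_1)\}+\sum_{\tau,c}\{1+u^c_\tau(X^c_\tau)\}R^c_\tau .$$

Let $u^{*c}_\tau=p^a_\tau/\mu^c_\tau-1$. Telescoping gives $\mathbb E\phi(u^*)=\theta_{ab}$. Moreover $u^*_1=0$, and for $\tau\ge2$,

$$\mu^c_\tau u^{*c}_\tau=\mu'_\tau-\mu^c_\tau+(Fu^*)_\tau,\tag{3}$$

where

$$(Fu)_\tau(y)=\int \mu^a_{\tau-1}(x)u^a_{\tau-1}(x)\{k^a_{\tau-1}(y\mid x)-1\}dx.$$

Indeed, $(Fu^*)_\tau=p^a_\tau-\mu'_\tau$.

### 2.3. Estimation and testing procedures

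Let $K_0$ be the largest power of $2^d$ not exceeding $\sqrt n$, and let $K_l=2^{ld}K_0$. Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on $K_l$ congruent cubes. Its kernel is $\Pi_l(x,y)$.

**Algorithm 1** (estimation of $\theta_{ab}$ with top level $L$).

1. From $\lceil n^{3/4}\rceil$ pilot pairs, compute histograms $\tilde\mu^c_\tau$ on $K_0$ cubes, floored at $1/n$.
2. Place the remaining $N$ pairs on a circle. Take consecutive folds of sizes $N_0=\lfloor N/2\rfloor$ and $N_j=\lfloor N/(4j^2)\rfloor$ for $1\le j\le J=\lfloor n^{1/8}\rfloor$. Let $\mathbb P_j$ denote the average over fold $j$.
3. Compute $\hat u$ from folds $J,\dots,1$ by (4).
4. Compute $\mathbb P_0\phi(\hat u)$.
5. Average Step 4 over the $N$ rotations of the circle to obtain $\hat\theta_{ab}$.

Step 3 solves (3) by an iteration with very small bias. All functions are zero at $\tau=1$. For $\tau\ge2$, put

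$$(\hat h_{j,l})^c_\tau(x)=\frac{\mathbb P_j\{\Pi_l(x,X'_\tau)-\Pi_l(x,X^c_\tau)\}}{\tilde\mu^c_\tau(x)},$$

$$(\hat M_{j,l}u)^c_\tau(x)=u^c_\tau(x)+\frac{\mathbb P_j\big[u^a_{\tau-1}(X^a_{\tau-1})\{\Pi_l(x,X'_\tau)-1\}-u^c_\tau(x)\Pi_l(x,X^c_\tau)\big]}{\tilde\mu^c_\tau(x)}.$$

Objects of level $-1$ are zero. Starting from $u_{J+1,l}=0$, define for $0\le l\le L$

$$u_{j,l}=\hat h_{j,l}-\hat h_{j,l-1}+\sum_{i=0}^l(\hat M_{j,i}-\hat M_{j,i-1})u_{j+1,l-i},\qquad \hat u=\sum_{l=0}^Lu_{1,l}.\tag{4}$$

The resolution $K_L$ may greatly exceed $n$. Each use of $\hat M_{j,L}$ could then multiply the variance by $K_L/n$. Recursion (4) prevents this from compounding, because it keeps only products whose levels add up to at most $L$. The iterates are needed only at observed states, so the computation takes polynomial time.

We estimate each effect by the corresponding difference of two $\hat\theta_{ab}$, truncated to $[-3Bm,3Bm]$, where $B$ bounds $|g_a|$. For testing, we split the pairs into a fixed number $n_g\ge2$ of equal groups. We then apply a one-sample $t$-test to the group estimates, as in Ibragimov and Müller (2010).

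## 3. Theoretical analysis

Fix $\beta>0$, $B\ge2$ and $q\in(0,1)$. The Hölder ball consists of the functions whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $B$, with those of top order being $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $B$. The parameters $D\in[m,m^2]$ and $\Delta\in[n^{-1/2},1]$ may vary with $n$ and $m$.

**Assumption 1.** The $g_a$ are measurable and $|g_a|\le B$. The error vectors are centred, i.i.d. across days and independent of the states. They satisfy $\mathbb Ee_\tau^4\le B^4$ and $\mathbb E\{\sum_\tau(2z_\tau-1)e_\tau\}^4\le B^4D^2$.

**Assumption 2.** The initial density and every function $y\mapsto k^a_\tau(y\mid x)$ lie in the Hölder ball.

**Assumption 3.** All $\mu^c_\tau\ge1/B$. Along each of the action sequences $z$, $1-z$, $\mathbf 0$ and $\mathbf 1$, the laws of $S_{\tau+j}$ given any two values of $S_\tau$ are within $Bq^j$ in total variation.

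**Assumption 4.** Each fit satisfies $|\tilde g_\tau|\le B$ and $|\tilde V_{\tau+1}(y)-\tilde V_\tau(x)|\le B$. For every $\tau$, both $g_b(\tau,\cdot)-\tilde g_\tau$ and $\tilde g_\tau+P_\tau\tilde V_{\tau+1}-\tilde V_\tau$ have $L^2$ norm at most $B\Delta$.

Assumption 1 allows any dependence of the errors within a day, since $D=m^2$ is always admissible. Assumption 3 is a nonlinear counterpart of the invertibility and stability conditions that Luo et al. impose on their linear model.

Assumption 4 does not restrict the model, since the zero fit satisfies it with $\Delta=1$. If $\tilde V$ is the value function of a fitted model that also mixes geometrically, then $\Delta$ is controlled by the errors of the fitted reward and transition law.

As an example, take NN-TVCDP on $\mathbb R^d$ with *any* bounded measurable $G_a$. Let the noise and the initial state have independent standard logistic coordinates. After the coordinatewise logistic map, the transition density is a product of factors $e^{-G}/(1-y+ye^{-G})^2$. Assumptions 2 and 3 then hold for every $\beta$, with suitable $B$ and $q$.

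Firstly, we give the minimax risk. Let $K^*(t)=(\Delta^2n^2t)^{d/(2\beta+d)}$, and attach two numbers to each effect $E$:

$$(D_E,s_E)=\begin{cases}(D,s),&E=\mathrm{ATE},\\(D,m),&E=\mathrm{DE},\\(m,m),&E=\mathrm{IE}.\end{cases}$$

Let $\hat E$ be the estimator of Section 2.3, with $L\ge0$ the smallest level such that $K_L\ge K^*(s_E)$. Put $c_0=\min\{1/9,\beta/(3d)\}$.

**Theorem 1.** *Let $n\ge n_0$ and $\log m\le n^{c_0}$. For every schedule and each of the three effects,*

$$\inf_{\check E}\ \sup\ \mathbb E(\check E-E)^2\ \asymp\ \mathcal R_E:=\frac{D_E}{n}+\frac{s_EK^*(s_E)}{n^2}.$$

*The supremum is over models and fits satisfying Assumptions 1–4, and the infimum is over all functions of the data and the fits. The constants and $n_0$ depend only on $(d,\beta,B,q)$.*

*The upper bound is attained by $\hat E$. The lower bound already holds for NN-TVCDP with addition modulo one. In that subclass, every estimator has error at least a constant multiple of $\mathcal R_E^{1/2}$ with probability at least $1/4$ under some model.*

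When $s\asymp D\asymp m$, the risk of each normalized effect $E/m$ is of order

$$\frac1{nm}+\Delta^2(\Delta^2n^2m)^{-2\beta/(2\beta+d)}.$$

The quantity $n^2m$ counts pairs of observations that share an interval. A longer horizon thus reduces the nonparametric term, although no two intervals share a parameter.

The theorem also shows that, in minimax order, DE is never easier to estimate than ATE. Switching less often reduces the nonparametric term for ATE, but no schedule reduces it for DE or IE.

Secondly, we turn to inference. Let $\sigma_*^2$ be the variance of the difference of the two scores for $E$ when $u^*$, $g$ and $V$ are known. Then $2\sigma_*^2/n$ is the variance of the oracle doubly robust estimator.

**Theorem 2.** *Consider any sequence of problems as in Theorem 1, with $n\to\infty$ and*

$$s_EK^*(s_E)=o(nD_E).\tag{5}$$

*For ATE and DE, suppose that $\mathrm{Var}\{\sum_\tau(2z_\tau-1)e_\tau\}\ge D/B$. For IE, suppose that $\Delta\to0$ and $\sigma_*^2\ge m/B$. Then:*

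*(i) there are $\sigma^2\asymp D_E$ such that $\sqrt{n/2}\,(\hat E-E)/\sigma\to N(0,1)$ in distribution;*

*(ii) the group $t$-statistic centred at $E$ converges in distribution to $t_{n_g-1}$;*

*(iii) if $\Delta\to0$, however slowly, then $\sigma/\sigma_*\to1$.*

Condition (5) reduces to (1) when $s\asymp D\asymp m$. It is sharp in order. If $s_EK^*(s_E)/(nD_E)\to\infty$, then by Theorem 1 no interval of length $O(\sqrt{D_E/n})$ has uniform coverage above $3/4$.

Thirdly, we compare designs under smooth random effects like those of Luo et al. Define the critical span

$$\mathrm{TI}^*=(\Delta^2m\,n^{1-2\beta/d})^{d/(2\beta+2d)}.$$

**Corollary 1.** *Let $m\ge4$. In Theorem 1, replace the moment conditions of Assumption 1 by the following: $e_\tau=\eta_\tau+\varepsilon_\tau$, where the $\varepsilon_\tau$ are centred and independent, $\|\eta_\tau\|_4,\|\varepsilon_\tau\|_4\le B$, and $\|\eta_{\tau+1}-\eta_\tau\|_4\le B/m$. For every span $1\le\mathrm{TI}\le\sqrt m$, the minimax mean squared error of $\mathrm{ATE}/m$ is of order*

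$$\frac1{nm}\Big\{1+\Big(\frac{\mathrm{TI}^*}{\mathrm{TI}}\Big)^{(2\beta+2d)/(2\beta+d)}\Big\}.$$

*For the alternating-day design it is of order $1/n$.*

Hence, when $\mathrm{TI}^*\to\infty$, the fastest switchback is suboptimal by an unbounded factor. If $\beta\ge d/2$, then $\mathrm{TI}^*\le m^{1/3}$, and every span between $m^{1/3}$ and $m^{1/2}$ attains the rate $1/(nm)$.

## 4. Discussion

The results are minimax statements for large $n$. We have not optimized constants and make no claim about numerical performance in a two-week experiment. The rate-optimal choice of $L$ uses $\beta$ and $\Delta$, although Proposition 1 below covers other choices.

Three restrictions matter. The mixing and density conditions of Assumption 3 are not required by the neural network bound of Luo et al. Random effects enter only the outcome equation, as in their main model. Finally, the theorems concern one schedule and its complement. Designs that redraw the switching times each day, or react to the state, are not covered by the lower bound.

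## Appendix A. Notation and auxiliary lemmas

Constants $C$ depend only on $(d,\beta,B,q)$, and $n$ is large. Fix $(a,b)$ and any $L$ with $K:=K_L\le2^dn^2m$. Put

$$\alpha=K_0^{-\beta/d},\qquad \nu=\sqrt{K_0/N},\qquad\gamma=\sqrt{K/N},\qquad\rho=(1+\sqrt q)/2.$$

Since $L\le Cn^{c_0}$, we have

$$(L+1)(\alpha+J\nu)\to0,\qquad J^3\rho^J\le K^{-\beta/d}\le\alpha,\qquad N_j\ge N/(8j^2).\tag{6}$$

By scaling and Taylor's theorem, the projections have four standard properties. They are contractions on $L^2$, they are uniformly bounded on $L^\infty$, they satisfy $\int\Pi_l(x,y)^2dy\le CK_l$, and

$$\sup|\Pi_lf-f|\le C\alpha2^{-l\beta}\tag{7}$$

for $f$ in the Hölder ball. Bound (7) passes to mixtures, and hence to all state densities.

**The pilot.** Let $\mathcal G$ be the event that $\sup|\tilde\mu^c_\tau-\mu^c_\tau|\le\delta_0$ for all $\tau$ and $c$. The constant $\delta_0\le1/(2B)$ is chosen in Lemma 2. The histogram bias tends to zero uniformly, so Bernstein's inequality and a union bound give

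$$\Pr(\mathcal G^c)\le4mK_0\exp(-n^{1/4}/C).\tag{8}$$

In Appendices A and B we condition on a pilot in $\mathcal G$.

**Weighted norms.** Call $\tau\ge2$ *active* if $a\ne b$ or $z_\tau\ne z_{\tau-1}$. Let $\bar s$ be the number of active times. Put $\lambda_\tau=q^{(\tau-\tau')/2}$, where $\tau'$ is the last active time up to $\tau$, and put $\lambda_\tau=0$ if there is none. Then

$$\lambda_{\tau-1}\le q^{-1/2}\lambda_\tau,\qquad\sum_\tau\lambda_\tau^2\le\sum_\tau\lambda_\tau\le C\bar s.$$

At an inactive time $X'_\tau=X^a_\tau$, so $\hat h_{j,l}$ vanishes there. Consequently $u^*$ and all iterates vanish wherever $\lambda_\tau=0$.

We regard these functions as defined on the points $\xi=(\tau,c,x)$ with $\lambda_\tau>0$, and write $\langle v,u\rangle=\sum_{\tau,c}\int v^c_\tau u^c_\tau$. Define

$$\|u\|_\infty=\sup_\xi\frac{|u(\xi)|}{\lambda(\xi)},\qquad\|u\|_*=\sup_\xi\frac{\{\mathbb Eu(\xi)^2\}^{1/2}}{\lambda(\xi)},\qquad\|u\|_w=\sup_{\|\lambda v\|_2\le1}\mathrm{sd}\langle v,u\rangle .$$

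The last supremum is over deterministic $v$, so $\|\cdot\|_w$ ignores deterministic terms.

For a deterministic operator $Tu(\xi)=t_0(\xi)u(\xi)+\int t(\xi,\xi')u(\xi')d\xi'$, put $t_\lambda=|t(\xi,\xi')|\lambda(\xi')/\lambda(\xi)$ and

$$\|T\|=\sup|t_0|+\max\Big\{\sup_\xi\int t_\lambda\,d\xi',\ \sup_{\xi'}\int t_\lambda\,d\xi\Big\}.$$

This norm is submultiplicative. It bounds the action of $T$ in each of the three norms above. For $\|\cdot\|_*$ use Minkowski's inequality, and for $\|\cdot\|_w$ apply Schur's test to the adjoint.

**Lemma 1.** *Let $f_\tau$ be a function of the states $(S_\tau,S_{\tau+1})$ of one day. Then $\mathrm{Var}(\sum f_\tau)\le C\sum\mathbb Ef_\tau^2$. If $|f_\tau|\le a_\tau$, then $\mathbb E\{\sum(f_\tau-\mathbb Ef_\tau)\}^4\le C(\sum a_\tau^2)^2$.*

*Proof.* Ibragimov's (1962) inequality states that $|\mathrm{Cov}(f,f')|\le2\varphi^{1/2}\|f\|_2\|f'\|_2$, where $\varphi$ is the uniform mixing coefficient between the two $\sigma$-fields. For $f_\tau$ and $f_t$ with $t>\tau$, Assumption 3 gives $\varphi\le Bq^{t-\tau-1}$. Summing proves the first claim.

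The $\tau$th increment of the Doob martingale of $\sum f_t$ is bounded by $C\sum_{t\ge\tau-1}q^{t-\tau}a_t$. The squares of these bounds sum to at most $C\sum a_t^2$. Azuma's inequality gives the second claim. ∎

Let $M_l=\mathbb E\hat M_{j,l}$ and $h_l=\mathbb E\hat h_{j,l}$. Define also

$$Mu=(1-\mu/\tilde\mu)u+Fu/\tilde\mu,\qquad M_\circ u=Fu/\mu,\qquad h=(\mu'-\mu)/\tilde\mu.$$

Equation (3) reads $u^*=h+Mu^*$.

**Lemma 2.** *For $j\ge1$, $M_\circ^j$ maps time $\tau-j$ to time $\tau$ through a kernel bounded by $Cq^j$. If $\delta_0$ is small enough, then*

$$\|M^j\|+\|M_0^j\|\le C\rho^j,\qquad\|M_l-M\|+\|h_l-h\|_\infty\le C\alpha2^{-l\beta},\qquad\|u^*\|_\infty\le C.$$

*Proof.* Each $(Fu)_\tau$ integrates to zero, so the term $-1$ in $F$ matters only at the first application. The kernel of $M_\circ^j$ is therefore $\mu^a_{\tau-j}(x)/\mu^c_\tau(y)$ times the difference of two state densities at $(\tau,y)$. These densities result from running action $a$ from two different laws at time $\tau-j+1$.

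For $j\ge2$, Assumption 3 bounds their $L^1$ distance at time $\tau-1$ by $Cq^j$. The last transition turns this into a uniform bound, because $k\le B$. The case $j=1$ is immediate. It follows that $\|M_\circ^j\|\le C_1q^{j/2}$.

The bounds on $M_l-M$ and $h_l-h$ follow from (7), since $h$ and $h_l$ are supported where $\lambda_\tau=1$. Thus $M$ and $M_0$ are within $\kappa=C(\delta_0+\alpha)$ of $M_\circ$. Expanding the product bounds their $j$th powers by $C_1(\sqrt q+C_1\kappa)^j\le C_1\rho^j$. Finally, $u^*=\sum_{j\ge0}M^jh$. ∎

**Lemma 3.** *Let $Z_{j,l}=\hat M_{j,l}-M_l$, and let $u$ be independent of fold $j$. Then*

$$\|Z_{j,l}u\|_*\le C\sqrt{K_l/N_j}\,\|u\|_*,\qquad\|Z_{j,l}u\|_w\le CN_j^{-1/2}\|u\|_* .$$

*The same bounds hold for $\hat h_{j,l}-h_l$, with $\|u\|_*$ replaced by one. They hold for any fold size.*

*Proof.* Condition on $u$. The pair $(X^a_{\tau-1},X'_\tau)$ has density at most $B^2$. The variance of $Z_{j,l}u$ at $(\tau,c,x)$ is therefore at most $C(K_l/N_j)\{\int(u^a_{\tau-1})^2+u^c_\tau(x)^2\}$. This gives the first bound.

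For the second, put $y=v/\tilde\mu$. Then $\langle v,Z_{j,l}u\rangle$ is the centred fold average of

$$\sum_{\tau,c}\Big[u^a_{\tau-1}(X^a_{\tau-1})\Big\{\Pi_ly^c_\tau(X'_\tau)-\int y^c_\tau\Big\}-\Pi_l(u^c_\tau y^c_\tau)(X^c_\tau)\Big].\tag{9}$$

Each term depends on consecutive states of one day. By Lemma 1 and the $L^2$ contraction property, (9) has conditional variance at most

$$C\sum_{\tau,c}\big(\|u^a_{\tau-1}\|_2^2\|v^c_\tau\|_2^2+\|u^c_\tau v^c_\tau\|_2^2\big).$$

The expectation of this is at most $C\|u\|_*^2\|\lambda v\|_2^2$.

For $\hat h_{j,l}$, argue in the same way with (9) replaced by

$$\sum_{\tau\text{ active}}\sum_c\{\Pi_ly^c_\tau(X'_\tau)-\Pi_ly^c_\tau(X^c_\tau)\}.\tag{10}$$

This completes the proof. ∎

## Appendix B. Expansion of the estimator

Let $\zeta_j=\hat h_{j,L}-h_L+Z_{j,L}u^*$. This equals $\mathbb P_j\zeta$ for a centred random function $\zeta$ determined by one pair.

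**Lemma 4.** *We have*

$$\|\mathbb E\hat u-u^*\|_\infty\le CK^{-\beta/d},\qquad\|\hat u-u^*\|_*+\|\hat u\|_w\le C(\alpha+\gamma),$$

$$\Big\|\hat u-\sum_{j=1}^JM^{j-1}\zeta_j\Big\|_w\le\frac{C(\alpha+\gamma)}{\sqrt N}.$$

*Proof.* We repeatedly use the following consequence of Lemma 2, which we call *unrolling*. Suppose that $y_{J+1}=0$ and $\|y_j-M_0y_{j+1}\|\le Aj^p$ for all $j$, with $p\in\{0,1,2\}$. Then $\|y_j\|\le CAj^p$. This holds in each of the three norms. Note also that $\|M_i-M_{i-1}\|\le C\alpha2^{-i\beta}$ for $i\ge1$.

*Step 1: means.* The folds are independent, so $\bar u_{j,l}=\mathbb Eu_{j,l}$ satisfies (4) with $(h_l,M_l)$ in place of $(\hat h_{j,l},\hat M_{j,l})$. At level zero,

$$\bar u_{j,0}-u^*=M_0(\bar u_{j+1,0}-u^*)+(h_0-h)+(M_0-M)u^*.$$

Hence $\|\bar u_{j,0}-u^*\|_\infty\le C(\alpha+\rho^{J-j})$.

Let $A_1=\max_{j,\,l\ge1}2^{l\beta}\|\bar u_{j,l}\|_\infty/\alpha$. For $l\ge1$, the source term and the term $i=l$ in (4) contribute at most $C\alpha2^{-l\beta}$. Each term with $1\le i<l$ contributes at most $CA_1\alpha^22^{-l\beta}$. Unrolling gives $A_1\le C+CL\alpha A_1$. By (6),

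$$\|\bar u_{j,l}\|_\infty\le C\alpha2^{-l\beta}\quad(l\ge1).\tag{11}$$

*Step 2: pointwise fluctuations.* Put $\tilde u_{j,l}=u_{j,l}-\bar u_{j,l}$. Then $\tilde u_{j,l}-M_0\tilde u_{j+1,l}$ equals

$$\begin{aligned}&(\hat h_{j,l}-h_l)-(\hat h_{j,l-1}-h_{l-1})+\sum_{i=1}^l(M_i-M_{i-1})\tilde u_{j+1,l-i}\\&\quad+\sum_{i=0}^l(Z_{j,i}-Z_{j,i-1})u_{j+1,l-i}.\end{aligned}\tag{12}$$

Let $A_2=\max_{j,l}\|\tilde u_{j,l}\|_*/(j\nu2^{ld/2})$, which is finite. We have $\sqrt{K_i/N_j}\le Cj\nu2^{id/2}$ and $\sum_l\|\bar u_{j+1,l}\|_\infty\le C$. By Lemma 3, the $\|\cdot\|_*$ norm of (12) is at most

$$Cj\nu2^{ld/2}\{1+A_2\alpha+A_2(L+1)J\nu\}.$$

Unrolling and (6) give $A_2\le C$. Summing over $l$ and using Step 1, we obtain for $1\le j\le J+1$

$$\|u_{j,0}-u^*\|_*+\sum_{l=1}^L\|u_{j,l}\|_*\le C(\alpha+j\gamma+\rho^{J-j}).\tag{13}$$

Taking $j=1$ bounds $\|\hat u-u^*\|_*$.

*Step 3: linear functionals.* By Lemma 3 and (13), the $\|\cdot\|_w$ norm of (12) is at most

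$$C\alpha\max_l\|u_{j+1,l}\|_w+Cj^2N^{-1/2}(1+\gamma).$$

Unroll and absorb the first term as in Step 2. This gives

$$\max_l\|u_{j,l}\|_w\le Cj^2N^{-1/2}(1+\gamma).\tag{14}$$

*Step 4: summing the levels.* Let $\hat u_j=\sum_lu_{j,l}$. By (4), $\hat u_j=\hat h_{j,L}+\sum_l\hat M_{j,L-l}u_{j+1,l}$. Therefore

$$\hat u_j-u^*=M(\hat u_{j+1}-u^*)+\zeta_j+\Omega_j,$$

where

$$\begin{aligned}\Omega_j={}&Z_{j,L}(u_{j+1,0}-u^*)+\sum_{l=1}^LZ_{j,L-l}u_{j+1,l}\\&+(h_L-h)+\sum_{l=0}^L(M_{L-l}-M)u_{j+1,l}.\end{aligned}$$

The first line is centred. By Lemma 2 and (11),

$$\|\mathbb E\Omega_j\|_\infty\le C\alpha2^{-L\beta}(1+L\alpha)\le CK^{-\beta/d}.$$

Apply Lemma 3 and (13) to the first line, and Lemma 2 and (14) to the second. This gives

$$\|\Omega_j\|_w\le Cj^2N^{-1/2}(\alpha+\gamma+\rho^{J-j}).$$

Now $\hat u-u^*=-M^Ju^*+\sum_jM^{j-1}(\zeta_j+\Omega_j)$. The first and last claims follow from Lemma 2 and (6). The bound on $\|\hat u\|_w$ follows because $\|\zeta_j\|_w\le CjN^{-1/2}\le Cj\gamma$. ∎

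**Proposition 1.** *Let $\mathbb P_N$ denote the average over the $N$ non-pilot pairs. There is a function $\psi=\phi(u^*)-\theta_{ab}+\chi$ of one pair such that*

$$\mathbb E(\hat\theta_{ab}-\theta_{ab}-\mathbb P_N\psi)^2\le C\Big\{\frac{\bar s}{n}\Big(\alpha^2+\frac Kn\Big)+\bar s^2\Delta^2K^{-2\beta/d}\Big\}.$$

*The term $\chi$ does not depend on the pilot, and $\mathrm{Var}\,\chi\le Cm\Delta^2$. It is a centred sum, over the two days and the $m$ intervals, of uniformly bounded functions of consecutive states.*

*Proof.* Let $r^c_\tau(x)=\mathbb E(R^c_\tau\mid X^c_\tau=x)$. Then $|r|\le C$ and $\|r^c_\tau\|_2\le C\Delta$. For one rotation, with $U=\hat u-u^*$,

$$\mathbb P_0\phi(\hat u)-\theta_{ab}=\mathbb P_0\{\phi(u^*)-\theta_{ab}\}+\langle\mu r,U\rangle+T.$$

Here $T$ is the fold average of $\sum_{\tau,c}U^c_\tau(X^c_\tau)R^c_\tau$, centred given $U$.

*The term $T$.* Each $R^c_\tau$ is a bounded function of consecutive states plus $\mathbb I(c=b)e^b_\tau$, where $e^b_\tau$ is the error in $Y^b_\tau$. Given $U$ and the errors, Lemma 1 bounds the variance of the sum by $C\sum_{\tau,c}\{1+(e^b_\tau)^2\}\|U^c_\tau\|_2^2$. This has expectation at most $C\bar s\|U\|_*^2$.

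The errors contribute $\sum_\tau e^b_\tau\int\mu^b_\tau U^b_\tau$ to the conditional mean. They are independent of $U$, so this term has second moment at most $C\bar s\|U\|_w^2+C\bar s^2\|\mathbb EU\|_\infty^2$. By Lemma 4,

$$\mathbb ET^2\le\frac CN\{\bar s(\alpha+\gamma)^2+\bar s^2K^{-2\beta/d}\}.$$

This is within the claimed bound, because $1/N\le C\Delta^2$.

*The term $\langle\mu r,U\rangle$.* By Lemma 4 its mean is at most $C\bar s\Delta K^{-\beta/d}$ in absolute value. Its difference from the centred variable $\sum_j\mathbb P_j\langle\mu r,M^{j-1}\zeta\rangle$ has variance at most $C\bar s(\alpha+\gamma)^2/N$.

*Rotations.* Averaging over rotations turns each fold average of a fixed function into $\mathbb P_N$. By Minkowski's inequality it preserves the remainder bounds. Set

$$\chi=\langle\mu r,(I-M)^{-1}\zeta\rangle.$$

The omitted terms $j>J$ contribute variance at most $C\bar s\rho^{2J}/N$. This proves the expansion. Lemmas 2 and 3, for a fold of size one, give $\mathrm{Var}\,\chi\le C\|\lambda\mu r\|_2^2\le Cm\Delta^2$.

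*The form of $\chi$.* We have $I-M=(\mu/\tilde\mu)(I-M_\circ)$. Hence $\chi=\langle\tilde\mu y,\zeta\rangle$, where $y=\mu^{-1}\sum_{j\ge0}(M_\circ^\top)^j(\mu r)$. The function $y$ is free of the pilot, and it is bounded by the kernel estimate in Lemma 2. So $\chi$ is the centred sum of (9) and (10) with this $y$, with $u=u^*$ and $l=L$. All the terms are bounded. ∎

## Appendix C. Proof of Theorem 1

### C.1. Upper bound

Let $\psi_E$ be the difference of the two functions $\psi$ for the effect $E$. It is a sum over the two days of expressions

$$\sum_\tau(f_\tau-\mathbb Ef_\tau)+\sum_\tau W_\tau(S_\tau)e_\tau,$$

with uniformly bounded $f_\tau(S_\tau,S_{\tau+1})$ and $W_\tau$. Here we use that $\tilde V_1$ has bounded oscillation.

Density ratios have mean one. Hence $\mathbb EW_\tau=2A_\tau-1$ for ATE and DE, and $\mathbb EW_\tau=0$ for IE. Apply Lemma 1 to the first sum and, given the errors, to $\sum(W_\tau-\mathbb EW_\tau)e_\tau$. Apply Assumption 1 to $\sum(\mathbb EW_\tau)e_\tau$. This yields

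$$\mathbb E\psi_E^4\le CD_E^2.\tag{15}$$

Both functionals have $\bar s\le s_E$, and $K^*(s_E)\le K\le2^dK^*(s_E)+\sqrt n$. Also $t^2\Delta^2K^*(t)^{-2\beta/d}=tK^*(t)/n^2$ for $t>0$. On $\mathcal G$, Proposition 1 therefore gives, before truncation,

$$\mathbb E(\hat E-E-\mathbb P_N\psi_E)^2\le C\Big\{\frac{s_EK^*(s_E)}{n^2}+\frac mn(\alpha^2+n^{-1/2})\Big\}.\tag{16}$$

Truncation does not increase the error, since $|E|\le2Bm$. By (8), the event $\mathcal G^c$ contributes at most $Cm^2\Pr(\mathcal G^c)\le C/n$. Together, (15) and (16) give the upper bound.

### C.2. Lower bound

We use the two-point principle. Suppose that $E=E_\circ>0$ under one prior on models, that $E=-E_\circ$ under another, and that the two data laws are within $1/2$ in total variation. Then every estimator errs by at least $E_\circ$ with probability at least $1/4$ under some model.

All models below use the zero fit, a uniform initial state, constant $G_a$ and addition modulo one. Their states are independent over time, with densities at least $1/2$. Assumption 3 therefore holds.

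**The nonparametric term.** Let $\mathcal J$ be a set of $t\ge1$ times at which the days receiving $b$ received $1-a$ one interval earlier. For $a=b$ we take the switching times. For $(a,b)=(0,1)$ we take the other times $\tau\ge2$.

Let $Q=\lceil(\Delta^2n^2t)^{1/(2\beta+d)}\rceil$ and $\delta=c_2Q^{-\beta}$, with $c_2$ a small constant. Divide $[0,1]^d$ into $(2Q)^d$ cubes, and index by $j$ those in the left half $\{x_1<1/2\}$. Fix a smooth $\Lambda\ne0$, compactly supported in $(0,1)^d$, with $|\Lambda|\le1$ and $\int\Lambda=0$. Let $\Lambda_j$ be $\Lambda$ with its argument rescaled to cube $j$. Put $x_0=(1/2,0,\dots,0)$.

Take $G_a=x_0$, $G_{1-a}=0$, $g_{1-b}=0$, and i.i.d. standard normal errors. For $\tau\in\mathcal J$, define the density of the noise entering $S_\tau$, and the reward, by

$$f_\tau=1+\delta\sum_j\omega_{\tau j}\Lambda_j,\qquad g_b(\tau,x)=\Delta\sum_j\omega'_{\tau j}\Lambda_j(x-x_0),$$

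where $\omega,\omega'$ are signs. At other times let $f_\tau=1$ and $g_b=0$. Assumptions 1–4 hold for small $c_2$.

Under the priors $H_\pm$, the $\omega_{\tau j}$ are independent and uniform, and $\omega'=\pm\omega$. Then

$$\theta_{ab}=\pm\,t\delta\Delta\|\Lambda\|_2^2/2,$$

and every other $\theta_{a'b'}$ is zero. Let $H_0$ be the prior under which all signs are independent and uniform.

The data reveal every noise variable. Condition on the cubes that contain them, whose law does not depend on the signs. The data then split into independent blocks indexed by $(\tau,j)$, together with variables that carry no information. A block has two parts:

- the $n_1$ noise variables in cube $j$, whose law depends only on $\omega_{\tau j}$;
- the $n_2$ state–outcome pairs from days that receive $b$ and whose noise lies in cube $j$ shifted by $x_0$, whose law depends only on $\omega'_{\tau j}$.

The definition of $\mathcal J$ is used here: on the days receiving $b$, the state equals the noise.

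For one block, the prior $H_\pm$ has density $1\pm\omega\omega'$ relative to $H_0$. The likelihood ratio is therefore $1\pm\bar\omega\bar\omega'$, where $\bar\omega$ and $\bar\omega'$ are the posterior means given the two parts. They are independent under $H_0$.

For a uniform sign with data densities $p_\pm$,

$$\mathbb E\bar\omega^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+,p_-).$$

Hence $\mathbb E\bar\omega^2\le8n_1\delta^2$ and $\mathbb E\bar\omega'^2\le2n_2\Delta^2$. The chi-squared divergence of the block, and so its Kullback–Leibler divergence, is at most $16n_1n_2\delta^2\Delta^2$.

Since $\mathbb E(n_1n_2)\le n^2(2Q)^{-2d}$, summing over the $t(2Q)^d/2$ blocks gives

$$\mathrm{KL}(H_\pm,H_0)\le8tn^2\delta^2\Delta^2(2Q)^{-d}\le4c_2^2\le1/8.$$

By Pinsker's inequality, the data laws under $H_+$ and $H_-$ are within $1/2$. Since $\Delta^2n^2t\ge1$, we have $\theta_{ab}^2\asymp tK^*(t)/n^2$.

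For ATE with $s\ge1$, use $(a,b)=(1,1)$ and $t=s$. For DE and IE, if $s\ge(m-1)/2$, use $(0,0)$ and $(1,1)$ respectively. Otherwise use $(0,1)$, with $t=m-1-s$. In each case $t\asymp s_E$.

**The term $D/n$ for ATE and DE.** Take uniform states, $g_1=\vartheta$ and $g_0=-\vartheta$. Let

$$e_\tau=(2z_\tau-1)\,\eta\sqrt D/m+\varepsilon_\tau,$$

with $\eta$ and the $\varepsilon_\tau$ independent standard normal. Assumption 1 holds because $B\ge2$.

On each day, $m^{-1}\sum_\tau(2A_\tau-1)Y_\tau\sim N(\vartheta,(D+m)/m^2)$ is sufficient for $\vartheta$. Take $\vartheta=\pm\sqrt{D/n}/(2m)$, so that $|\vartheta|\le\Delta$. The Kullback–Leibler divergence is at most $1/2$, and $\mathrm{ATE}=\mathrm{DE}=\pm\sqrt{D/n}$.

**The term $m/n$ for IE.** Use the models of the first construction with $(a,b)=(1,1)$, $Q=1$, all signs positive, and perturbations at all times $\tau\ge2$. Replace the reward amplitude $\Delta$ by $\pm(nm)^{-1/2}/2$. The divergence is at most $1/4$. Moreover $\mathrm{IE}=\mathrm{ATE}=\pm E_\circ$, with $E_\circ\asymp\sqrt{m/n}$.

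Taking the larger of the two lower bounds for each effect completes the proof. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We first compare the score $\phi(u^*)$ with the oracle score. Put $H_\tau=\tilde V_\tau-V_\tau$. The difference between $R^c_\tau$ and its oracle version is

$$r^c_\tau(X^c_\tau)+\mathbb I(c=a)\{H_{\tau+1}(X'_{\tau+1})-P_\tau H_{\tau+1}(X^c_\tau)\}.$$

With $\bar r_\tau=\sum_cr^c_\tau$, we have

$$H_\tau=-\bar r_\tau-\sum_{t>\tau}P_\tau\cdots P_{t-1}\bar r_t.$$

Since $|P_{t-1}\bar r_t|\le C\Delta$, Assumption 3 bounds the oscillation of the $t$th term by $Cq^{t-\tau}\Delta$. So $H_\tau$ is within $C\Delta$ of a constant in $L^2$. By Lemma 1 and the bound on $\mathrm{Var}\,\chi$, the standard deviation $\sigma$ of $\psi_E$ satisfies

$$|\sigma-\sigma_*|\le C\Delta\sqrt m.\tag{17}$$

For IE, (17) gives $\sigma^2\ge m/C$ for large $n$. For ATE and DE, the conditional mean of $\psi_E$ given the errors is the difference of two independent copies of $\sum(2z_\tau-1)e_\tau$. Hence $\sigma^2\ge2D/B$. With (15), we have $\sigma^2\asymp D_E$ in all cases, and Lyapunov's condition holds for $\mathbb P_N\psi_E$.

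By (5), (8) and (16), the remainder is $o_p(\sigma/\sqrt n)$. Truncation is inactive with probability tending to one, and $2N/n\to1$. This proves (i).

Replacing $n$ by $n/n_g$ changes only the constants in the proofs. The group estimates are therefore i.i.d. and each satisfies (i). Claim (ii) follows from the continuous mapping theorem. Claim (iii) follows from (17) and $D_E\ge m$. ∎

*Proof of Corollary 1.* The partial sums of $2z_\tau-1$ are bounded by TI. Summation by parts gives $\|\sum(2z_\tau-1)\eta_\tau\|_4\le2B\,\mathrm{TI}$. The corresponding sum of the $\varepsilon_\tau$ has norm at most $C\sqrt m$. For $\mathrm{TI}\le\sqrt m$, Assumption 1 thus holds with $D=m$ and a larger $B$, and the upper bound of Theorem 1 applies.

The first and third constructions of Section C.2 have i.i.d. errors, so they give the matching lower bound. Substituting $s\asymp m/\mathrm{TI}$ yields the formula.

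For the alternating-day design, take $s=0$ and $D=m^2$. The random effect in the second construction is then constant over the day, so that construction belongs to the stated class. ∎
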